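# Inadmissibility and Transience: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takanashi and McAlinn link the admissibility of the uniform prior predictive density to the recurrence of a Markov process, through an identity between a Bayes risk difference and a Dirichlet form. We show that this identity is false, already for the normal model, and replace it by an exact formula and a two-sided bound. We then prove their admissibility dichotomy by an elementary argument, for every stable law in every dimension: the uniform prior predictive density is admissible if and only if $\alpha\ge d$. Transience implies inadmissibility in every location family, and the improved density is explicit. The converse needs a hypothesis, since it fails for a symmetric infinitely divisible law with finite risk.

*MSC2020:* Primary 62C15; secondary 60J46, 62C10.

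*Keywords:* Inadmissibility, Dirichlet form, Cauchy distribution, stable distribution, predictive density.

## 1. Introduction

Two classical thresholds lie between dimensions two and three. The usual estimator of a normal mean becomes inadmissible there [15], and Brownian motion becomes transient. Brown [3] explained the coincidence by attaching a diffusion to each generalized Bayes estimator. Johnstone [10] found a Poisson analogue. Eaton [7, 8] showed, for general models under quadratic loss, that recurrence of a suitable Markov chain suffices for admissibility.

Takanashi and McAlinn [17] proposed a version for prediction under Kullback–Leibler (KL) loss, which makes sense even for the Cauchy distribution. Their Theorem 2.1 asserts that the Bayes risk difference equals the Dirichlet form of the square root of the marginal density. They infer that admissibility is equivalent to recurrence, with the Cauchy and stable laws as applications. Both assertions reappear, without symmetry, in [18, Theorems 1 and 2]. The argument goes through continuous-time semigroups and the Donsker–Varadhan rate function, and it does not produce an improved density. By model-specific methods, the threshold is known for normal models [4, 9, 11] and for Gamma models [12].

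The identity cannot be proved as stated, because it is false (Example 1). The equivalence for all infinitely divisible laws is also false (Proposition 5.1). Our contribution is a short proof of corrected statements. These give the equivalence for all stable laws, and the implication from transience to inadmissibility for all densities. The main proof, in Section 4, needs only Jensen's inequality, Plancherel's theorem and one quadratic inequality. It uses no result of [17] or [18].

### 1.1. Notation

Integrals are over $\mathbb R^d$ unless indicated, $a_+=\max(a,0)$, and $\mathsf{KL}(f\,|\,g)=\int f\log(f/g)$. The positive constant $C$ may change from line to line. For an integrable $k\ge0$ with $\int k>0$, put
$$
\mathcal E_k(f)=\frac12\iint\{f(x+z)-f(x)\}^2k(z)\,dz\,dx,\qquad
\psi_k(t)=\int(1-\cos\langle t,z\rangle)\,k(z)\,dz .
$$
The function $\psi_k$ is continuous and even, is positive off the origin, and tends to $\int k$ at infinity. For small $t$, restricting its defining integral to a fixed large ball gives a quadratic lower bound. Hence
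$$
\psi_k(t)\ge C^{-1}\min(\|t\|^2,1).\tag{1}
$$
We call $k$ *recurrent* if $\int_{\|t\|<1}dt/\psi_k(t)=\infty$, and *transient* otherwise. Section 3 recalls the probabilistic meaning of these terms.

## 2. Main Results

### 2.1. Risk and Bayes risk differences

Let $\xi,\xi'$ be independent with a known density $p$ on $\mathbb R^d$, which need not be symmetric. We observe $X=\theta+\xi$ and predict $Y=\theta+\xi'$ by a density $\hat p(y|x)$. The loss and risk are
$$
L(\theta,x,\hat p)=\mathsf{KL}\big(p(\cdot-\theta)\,|\,\hat p(\cdot|x)\big),\qquad R(\theta,\hat p)=\mathbb E_\theta L(\theta,X,\hat p).
$$
A predictive density is *inadmissible* if another has no larger risk at every $\theta$ and smaller risk at some $\theta$.

Let $q$ be the density of $\xi'-\xi$, which is symmetric. The uniform prior gives the predictive density
$$
\hat p^{U}(y|x)=\int p(y-\theta)p(x-\theta)\,d\theta=q(y-x).\tag{2}
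$$
Its loss is $\ell(x-\theta)$ and its risk is the constant $\rho$, where
$$
\ell(z)=\mathsf{KL}\big(p\,|\,q(\cdot-z)\big),\qquad \rho=\mathbb E\,\ell(\xi).
$$
If $\rho=\infty$, then $\hat p^U$ is dominated by $\hat p(y|x)=p(y)$, whose risk vanishes at $\theta=0$. We therefore assume $\rho<\infty$.

For any $\hat p$, write $r(x,y)=\hat p(y|x)/q(y-x)$, with $r=0$ where $q(y-x)=0$. The gain over $\hat p^U$ is
$$
\Delta(\theta,\hat p)=\rho-R(\theta,\hat p)=\mathbb E_\theta\log r(X,Y)\in[-\infty,\rho].\tag{3}
$$
The negative part of a KL integrand has integral at most one, so $\mathbb E_\theta(\log r)_+\le\rho+2$.

For a proper prior density $\pi$, let $M$ be the marginal density of $X$, and $J$ that of $(X,Y)$. The Bayes predictive density is $\hat p^\pi(y|x)=J(x,y)/M(x)$. By (3) and Fubini's theorem, the Bayes risk difference is
$$
D(\pi)=\int\Delta(\theta,\hat p^\pi)\pi(\theta)\,d\theta=\iint J(x,y)\log\frac{J(x,y)}{M(x)q(y-x)}\,dx\,dy\in[0,\rho].\tag{4}
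$$

### 2.2. Comparison of the Bayes risk difference with Dirichlet forms

Theorem 2.1 of [17] equates $D(\pi)$ with the energy of $\sqrt M$ for the process with transition density $\hat p^U$. The following theorem replaces it. The upper bound uses the *loss-weighted kernel*
$$
w(z)=\{2+\ell(z)\}\,p(z),\qquad \int w=2+\rho .
$$

**Theorem 2.1.** *Let $\pi$ be any proper prior density, and let $J_0$ be the probability density proportional to $\sqrt{M(x)M(y)}\,q(y-x)$. Then*
$$
D(\pi)=-\log\{1-\mathcal E_q(\sqrt M)\}+\mathsf{KL}(J\,|\,J_0),\tag{5}
$$
*and*
$$
\mathcal E_q(\sqrt M)<D(\pi)\le2\,\mathcal E_w(\sqrt\pi).\tag{6}
$$

For the statistical statement, write $Qf(x)=\int q(y-x)f(y)\,dy$ and $\eta(x)=e^{-\|x\|^2/2}$.

**Theorem 2.2.**

*(i) If $q$ is transient, then $\hat p^U$ is inadmissible. With $u=1+\sum_{n\ge0}Q^n\eta$, the density*
$$
\hat p_u(y|x)=q(y-x)\,\frac{u(y)}{Qu(x)}\tag{7}
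$$
*has strictly smaller risk at every $\theta$.*

*(ii) If $w$ is recurrent, then $\hat p^U$ is admissible.*

Bounding a Bayes risk difference by the energy of $\sqrt\pi$ is Eaton's idea [7], as is weighting the kernel by the loss [8]. The upper bound in (6) is a KL counterpart of his inequalities. We pass from it to admissibility by Blyth's method [2], as in [4].

Formula (7) is Doob's $h$-transform. Its gain turns out to be the Donsker–Varadhan functional [6], which appears in [17] as a variational device. Superharmonic functions yield improved normal predictions in [9, 11]. The closest construction is that of Li and Komaki [12], who use the potential of a random walk as a *prior* and bound it by Fourier inversion, as we do. Their risk comparison rests on a coupling such as the beta–gamma decomposition. Applying the potential directly to the predictive density removes the need for that structure.

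### 2.3. Explicit conditions for admissibility

Under mild conditions, passing from $q$ to $w$ costs at most one logarithm.

**Lemma 2.3.** *Suppose that $\int p\,(\log p)_+<\infty$ and $\mathbb E\|\xi\|^\delta<\infty$ for some $\delta>0$. Then $\rho<\infty$ and*
$$
\psi_w(t)\le C\,\psi_q(t)\log(1/\|t\|),\qquad 0<\|t\|\le 1/2 .
$$
*In particular, $w$ is recurrent if $\psi_q(t)=O(\|t\|^d)$ as $t\to0$.*

The proof is in Appendix A. The lemma and Theorem 2.2 have the following consequences.

**Corollary 2.4.** *Let $p$ be any $\alpha$-stable density on $\mathbb R^d$, with $0<\alpha\le2$. Then*
$$
\hat p^U\text{ is admissible}\iff q\text{ is recurrent}\iff\alpha\ge d .
$$
*In particular:*

- *For the Cauchy distribution, $\hat p^U$ is admissible when $d=1$ and inadmissible when $d\ge2$.*
- *For $\alpha<1$, it is inadmissible even when $d=1$.*

**Corollary 2.5.**

- *If $d\ge3$, then $\hat p^U$ is inadmissible for every density $p$.*
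- *If $d\le2$, $\int p\,(\log p)_+<\infty$ and $\mathbb E\|\xi\|^2<\infty$, then $\hat p^U$ is admissible.*

Section 3 of [17] treats the scale family as a convolution semigroup. Such a family is stable, so Corollary 2.4 covers that whole setting.

The corollaries of [17] also assert admissibility of the plug-in density $p(y-x)$ in the one-dimensional Cauchy model. That assertion must be dropped. By (3), its risk exceeds $\rho$ by $\mathsf{KL}(q\,|\,p)>0$, in agreement with Aitchison [1].

## 3. The predictive density as a random walk kernel

By (2), $\hat p^U$ is the transition density of the symmetric random walk with step density $q$. This walk has transition operator $Q$ and Dirichlet form $\mathcal E_q$. The characteristic function of a step is
$$
1-\psi_q(t)=\big|\mathbb E e^{i\langle t,\xi\rangle}\big|^2\in[0,1].\tag{8}
$$
By the Chung–Fuchs criterion [5], the walk is recurrent exactly when $\int_{\|t\|<1}dt/\psi_q=\infty$.

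If $p$ is infinitely divisible, then $q$ is the time-one law of a symmetric Lévy process with exponent $\Psi=-\log(1-\psi_q)$. That process is recurrent exactly when $\int_{\|t\|<1}dt/\Psi=\infty$ [13, Section 37]. Since $\Psi\sim\psi_q$ at the origin, our terminology agrees with that of [17]. These two criteria serve only to interpret the results.

**Example 1 (Normal distribution: the identity fails).** Take $d=1$, $p=N(0,1)$ and $\pi=N(0,\tau)$. Then $q=N(0,2)$ and $M=N(0,1+\tau)$, and $\hat p^\pi(\cdot|x)$ is normal with variance $(1+2\tau)/(1+\tau)$. Formula (4) is the entropy of $Y-X$ minus the conditional entropy of $Y$ given $X$. Thus
$$
D(\pi)=\frac12\log\frac{2+2\tau}{1+2\tau}=-\frac12\log(1-2e_\tau),\qquad e_\tau=\frac1{4(1+\tau)} .
$$
Brownian motion with time-one law $q$ has Dirichlet form $\int(f')^2$, whose value at $\sqrt M$ is $e_\tau$. For $\tau=1$, the identity in [17, 18] would therefore read $\frac12\log\frac43=\frac18$, which is false.

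The ratio $D(\pi)/e_\tau$ varies with $\tau$, so no normalization of time repairs the identity. Nor does the use of the discrete-time form $\mathcal E_q$, since the first inequality in (6) is always strict.

**Example 2 (Cauchy distribution: an improvement in closed form).** Let $d\ge2$, and let $p=p_c$, where $p_s(z)=\kappa_d\,s\,(s^2+\|z\|^2)^{-(d+1)/2}$ is the Cauchy density with scale $s$. Then $q=p_{2c}$. For $b>0$ put
$$
u_b(x)=(b^2+\|x\|^2)^{-(d-1)/2}=\frac{d-1}{\kappa_d}\int_b^\infty p_s(x)\,ds .
$$
Since $p_s*p_{2c}=p_{s+2c}$, we have $Qu_b=u_{b+2c}$. Using $u_b$ in (7) gives the density
$$
p_{2c}(y-x)\left\{\frac{(b+2c)^2+\|x\|^2}{b^2+\|y\|^2}\right\}^{(d-1)/2}.
$$
The variables $X$ and $Y$ have the same law and finite logarithmic moments. By (3), the gain is therefore
$$
\frac{d-1}2\,\mathbb E_\theta\log\frac{(b+2c)^2+\|X\|^2}{b^2+\|X\|^2}>0 .
$$

**Example 3 (Stable distributions).** An $\alpha$-stable law has moments of every order in $(0,\alpha)$. Its characteristic function has modulus $\exp\{-\|t\|^\alpha\sigma(t/\|t\|)\}$, with $\sigma$ continuous [13, Sections 14 and 25]. If the law has a density, then $\sigma>0$. The characteristic function is then integrable, so $p$ is bounded and Lemma 2.3 applies. By (8), $\psi_q(t)\asymp\|t\|^\alpha$ near zero. Hence $q$ is recurrent exactly when $\alpha\ge d$.

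## 4. Direct comparison of Kullback–Leibler risks

The proof has three steps:

1. Compute the gain of (7), which settles the transient case.
2. Bound the integrated gain of an arbitrary predictive density by $\mathcal E_w$.
3. Apply this bound to $\sqrt\pi$, and then to functions that approach $1$ with vanishing energy.

*Proof of Theorem 2.2(i).* With $\phi$ the standard normal density, $\eta(x)=\int e^{i\langle t,x\rangle}\phi(t)\,dt$. By (8), (1) and transience,
$$
\sum_{n\ge0}Q^n\eta(x)\le\sum_{n\ge0}\int(1-\psi_q)^n\phi=\int\frac{\phi}{\psi_q}<\infty .
$$
So $u$ is bounded, and $1\le Qu=u-\eta<u$. The function (7) integrates to one in $y$. Since $X$ and $Y$ have the same law under $\theta$,
$$
\Delta(\theta,\hat p_u)=\mathbb E_\theta\log u(Y)-\mathbb E_\theta\log Qu(X)=\mathbb E_\theta\log\frac{u(X)}{Qu(X)}>0 .\qquad\square
$$

**Lemma 4.1.** *For every predictive density $\hat p$ and every real $f\in L^2(\mathbb R^d)$,*
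$$
\int f(\theta)^2\,\Delta(\theta,\hat p)\,d\theta\le2\,\mathcal E_w(f).
$$

*Proof.* For real $a,b,g$ we have
$$
a^2g\le b^2(e^g-1)+(2+g_+)(a-b)^2 .\tag{9}
$$
If $g\ge0$, the bound $e^g-1\ge g+g^2/2$ shows that the right side exceeds the left by at least $\frac12\{2(a-b)-gb\}^2$. If $g<0$, the difference is the quadratic form $(2-g)a^2-4ab+(1+e^g)b^2$. This is nonnegative because $(2-g)(1+e^g)\ge4$: the product equals $4$ at $g=0$ and has derivative $(1-g)e^g-1\le0$. With the convention $0\cdot\infty=0$, (9) also holds for $g=-\infty$.

Let $\mu(d\theta,dx)=p(x-\theta)\,d\theta\,dx$. For $\mu$-almost every $(\theta,x)$ the loss $\ell(x-\theta)$ is finite, and we set
$$
g(\theta,x)=\ell(x-\theta)-L(\theta,x,\hat p)=\int p(y-\theta)\log r(x,y)\,dy .
$$
Losses are nonnegative, so $g_+\le\ell(x-\theta)$. By Jensen's inequality and (2),
$$
\int e^{g(\theta,x)}p(x-\theta)\,d\theta\le\int r(x,y)\,q(y-x)\,dy\le1 .
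$$
Hence $f(x)^2(e^g-1)$ is $\mu$-integrable, with integral at most zero. Now integrate (9) against $\mu$, with $a=f(\theta)$ and $b=f(x)$:
$$
\int f(\theta)^2\Delta(\theta,\hat p)\,d\theta\le\int\{2+\ell(x-\theta)\}\{f(\theta)-f(x)\}^2\,d\mu=2\,\mathcal E_w(f).\qquad\square
$$

*Proof of Theorem 2.1.* Both $J$ and $q$ are symmetric, so (4) is unchanged when $M(x)$ is replaced by $M(y)$. Averaging the two absolutely convergent integrals gives
$$
D(\pi)=\iint J\log\frac{J}{\sqrt{M(x)M(y)}\,q(y-x)}\,dx\,dy .
$$
The denominator has total mass $1-\mathcal E_q(\sqrt M)$, as one sees by expanding the square in $\mathcal E_q$. This proves (5).

By Plancherel's theorem and (1), $\mathcal E_q(\sqrt M)>0$. The first inequality in (6) now follows from $-\log(1-v)>v$ for $0<v<1$. The second is Lemma 4.1 with $f=\sqrt\pi$ and $\hat p=\hat p^\pi$. $\square$

*Proof of Theorem 2.2(ii).* For $n\ge2$, let $A_n=\{1/n<\|t\|<1\}$, and put
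$$
c_n=\int_{A_n}\frac{dt}{\psi_w(t)},\qquad f_n(x)=\frac1{c_n}\int_{A_n}\frac{\cos\langle t,x\rangle}{\psi_w(t)}\,dt .
$$
Recurrence of $w$ means that $c_n\to\infty$. By (1), $|1-f_n(x)|\le C\|x\|^2/c_n\to0$. By Plancherel's theorem, $f_n\in L^2$ and $\mathcal E_w(f_n)=C/c_n\to0$.

Suppose that $\Delta(\theta,\hat p)\ge0$ for all $\theta$, and let $\bar p=(\hat p+\hat p^U)/2$. Then
$$
\Delta(\theta,\bar p)=\frac12\Delta(\theta,\hat p)+\mathbb E_\theta\log\frac{1+r}{2\sqrt r}\ge0 ,
$$
where the last integrand is nonnegative and vanishes only at $r=1$. Fatou's lemma and Lemma 4.1 give
$$
\int\Delta(\theta,\bar p)\,d\theta\le\liminf_n 2\,\mathcal E_w(f_n)=0 .
$$
So $r(X,Y)=1$ almost surely, for almost every $\theta$. Integrating over $\theta$ and using (2), we find $r=1$ Lebesgue almost everywhere on $\{q(y-x)>0\}$. Under every $\theta$, the pair $(X,Y)$ has a density and lies in this set almost surely. Thus $\Delta(\theta,\hat p)=0$ for every $\theta$, and $\hat p$ does not dominate $\hat p^U$. $\square$

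*Proof of Corollaries 2.4 and 2.5.* The density $q$ is transient for stable laws with $\alpha<d$, by Example 3, and for all laws when $d\ge3$, by (1). Theorem 2.2(i) applies in these cases, the case $\rho=\infty$ having been settled in Section 2.1.

For stable laws with $\alpha\ge d$, Example 3 gives $\psi_q(t)=O(\|t\|^d)$. The same holds for finite variance and $d\le2$, since $\psi_q(t)\le\frac12\|t\|^2\,\mathbb E\|\xi'-\xi\|^2$. Lemma 2.3 and Theorem 2.2(ii) apply in these cases. $\square$

## 5. Discussion

### 5.1. General infinitely divisible distributions

Section 5.1 of [17] and Theorem 2 of [18] claim the equivalence for general infinitely divisible laws. Theorem 2.2(i) proves one direction. The other fails, so $w$ cannot be replaced by $q$ in Theorem 2.2(ii).

**Proposition 5.1.** *There is a bounded, symmetric, unimodal, infinitely divisible density on $\mathbb R$ for which $\rho<\infty$ and $q$ is recurrent, but $\hat p^U$ is inadmissible.*

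The proof is in Appendix B, and no other result depends on it. It uses Shepp's observation [14] that very rare, very large steps are compatible with recurrence. Logarithmic loss is sensitive to the size of such steps, and it pays to hedge against them.

We do not characterize admissibility when $q$ is recurrent and $w$ is transient. Under the hypotheses of Lemma 2.3, the two integral tests differ by at most one logarithmic factor.

### 5.2. Domination of $\hat p^U$

Formula (7) and Example 2 supply a dominating density, whose construction was left open in [17, Section 5.2]. We do not claim that these densities are Bayes or admissible. The computation of their gain also uses that $X$ and $Y$ have the same law, as they do in [17]. For normal and Gamma models, [9] and [12] obtain generalized Bayes improvements without that restriction. It would be interesting to do the same for stable laws.

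## References

[1] Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* **62** 547–554.

[2] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[3] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[4] Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* **36** 1156–1170.

[5] Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* **6**.

[6] Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28** 1–47.

[7] Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

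[8] Eaton, M. L. (2001). Markov chain conditions for admissibility in estimation problems with quadratic loss. *IMS Lecture Notes Monogr. Ser.* **36** 223–243.

[9] George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34** 78–91.

[10] Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. *Ann. Statist.* **12** 1173–1198.

[11] Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* **88** 859–864.

[12] Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

[13] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.

[14] Shepp, L. A. (1964). Recurrent random walks with arbitrarily large steps. *Bull. Amer. Math. Soc.* **70** 540–542.

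[15] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

[16] Steutel, F. W. (1967). Note on the infinite divisibility of exponential mixtures. *Ann. Math. Statist.* **38** 1303–1305.

[17] Takanashi, K. and McAlinn, K. (2023). Inadmissibility and transience. arXiv:2310.17891.

[18] Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback–Leibler regret in infinitely divisible location models. arXiv:2605.27253.

## Appendix A. Proof of Lemma 2.3

Choose $\varepsilon\in(0,1)$ with $\delta(1-\varepsilon)/\varepsilon>d$. Since $q$ has a finite moment of order $\delta$, Hölder's inequality gives
$$
\int q^{1-\varepsilon}\le\Big\{\int q(z)(1+\|z\|)^\delta dz\Big\}^{1-\varepsilon}\Big\{\int(1+\|z\|)^{-\delta(1-\varepsilon)/\varepsilon}dz\Big\}^{\varepsilon}<\infty .
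$$
Also $\ell(z)\le\int p\,(\log p)_++\mathbb E\{-\log q(\xi'-z)\}_+$. By Jensen's inequality,
$$
\mathbb E\,e^{\varepsilon\ell(\xi)}\le C\Big(1+\int q^{1-\varepsilon}\Big)<\infty .
$$
Thus $\rho<\infty$, and for every $s>0$,
$$
\psi_w(t)\le(2+s)\psi_p(t)+2\,\mathbb E\{\ell(\xi)-s\}_+\le(2+s)\psi_p(t)+Ce^{-\varepsilon s}.\tag{10}
$$

To compare $\psi_p$ with $\psi_q$, choose $K$ with $\mathbb P(\|\xi'\|\le K)\ge\frac12$. Apply $1-\cos(a+b)\le2(1-\cos a)+b^2$ with $a=\langle t,\xi-\xi'\rangle$ and $b=\langle t,\xi'\rangle$. Integrating over $\{\|\xi'\|\le K\}$ gives $\psi_p(t)\le4\psi_q(t)+2K^2\|t\|^2$.

Now take $s=(2/\varepsilon)\log(1/\|t\|)$ in (10), and use $\|t\|^2\le C\psi_q(t)$ from (1). This proves the bound on $\psi_w$. The last assertion follows from $\int_0^{1/2}dv/\{v\log(1/v)\}=\infty$. $\square$

## Appendix B. Proof of Proposition 5.1

*The density.* Let $a_0=3$ and $a_k=\exp(a_{k-1}^2)$, so that $\log a_k\ge2^k$ by induction. Put $\varepsilon_k=2^{-k}/\log a_k$ for $k\ge1$, and $\varepsilon_0=1-\sum_{k\ge1}\varepsilon_k>0$. Define
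$$
p(z)=\sum_{k\ge0}\frac{\varepsilon_k}{2a_k}\,e^{-|z|/a_k}.
$$
This is the law of a Brownian motion evaluated at an independent time whose law is a mixture of exponentials. Every mixture of exponential laws is infinitely divisible [16], and hence so is $p$.

The density $p$ is even, decreasing in $|z|$, and at most $1$. In the convolution $q=p*p$ at $z$, one of the two arguments has modulus at least $|z|/2$. Consequently
$$
p(z)\le\frac1{2|z|},\qquad q(z)\le2p(z/2)\le\frac2{|z|}.\tag{11}
$$

*Finite risk.* Since $\sum\varepsilon_k\log a_k<\infty$, we have $\mathbb E\log(1+|\xi|)<\infty$. Let $W=\xi'-\xi$, and let $m(y)=\frac12(1+|y|)^{-2}$, a probability density. Then
$$
\rho=\mathbb E\log\frac{p(\xi')}{q(W)}\le\mathbb E\log\frac1{m(W)}+\mathbb E\,\frac{m(W)}{q(W)}<\infty .
$$

*Recurrence.* For every $k$,
$$
\psi_q(t)\le2\psi_p(t)=2\sum_j\frac{\varepsilon_ja_j^2t^2}{1+a_j^2t^2}\le2a_k^2t^2+2^{1-k}a_k^{-2}.
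$$
The interval $|t|\le2^{-k/2}a_k^{-2}$ therefore contributes at least $2^{k/2-1}$ to $\int_{|t|<1}dt/\psi_q$. As $k$ is arbitrary, $q$ is recurrent.

*Inadmissibility.* For $b\ge12$, put $\lambda(x)=(b+|x|)^{-1/2}$ and
$$
\hat p(y|x)=\{1-\lambda(x)\}\,q(y-x)+\lambda(x)\,m(y).
$$
Then $\log r(X,Y)\ge\log\{1-\lambda(X)\}\ge-2\lambda(X)$ almost surely.

Fix $\theta$ and let $s=b+|\theta|$. If $b+|x|\le s/2$, then $|x-\theta|\ge s/2$, so $p(x-\theta)\le1/s$ by (11). Hence
$$
\mathbb E_\theta\lambda(X)\le\sqrt{2/s}+\frac1s\int_{|x|\le s/2}|x|^{-1/2}dx\le\frac5{\sqrt s}.
$$

Let $k$ be the least index with $a_k\ge s^{12}$. Then $k\ge1$ and $2^{k-1}\le\log a_{k-1}<12\log s$. The event $A=\{|\xi|\ge a_k,\ |\xi'|\le1\}$ has probability at least $\gamma\varepsilon_k$, where $\gamma=e^{-1}\mathbb P(|\xi'|\le1)$. On $A$,
$$
\lambda(X)\ge(2|\xi|)^{-1/2},\qquad m(Y)\ge\frac1{2s^2},\qquad q(Y-X)\le\frac4{|\xi|},
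$$
so that $r(X,Y)\ge|\xi|^{1/2}/(12s^2)\ge a_k^{1/2}/s^3\ge a_k^{1/4}$. Combining these bounds,
$$
\Delta(\theta,\hat p)\ge\frac{\gamma}{4}\,\varepsilon_k\log a_k-\frac{10}{\sqrt s}\ge\frac{\gamma}{96\log s}-\frac{10}{\sqrt s}.
$$
If $b$ is large enough, the right side is positive for all $s\ge b$. Then $\hat p$ has smaller risk than $\hat p^U$ at every $\theta$. $\square$
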